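\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\E}{\mathbb E}

\title{Solution of the optimal matching problem with real weights\\
in subcubic expected time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a perfect matching of maximal weight, in a general graph with
$n$ vertices, $m$ edges and arbitrary real weights, can be found by a Las Vegas
algorithm in expected time $mn^{7/8+o(1)}$. The weights are only added,
subtracted, compared and halved, at unit cost. The best earlier bound
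independent of the weights was $O(mn+n^2\log n)$, obtained by Gabow in 1990.
Our algorithm computes diagonal scalings of increasing accuracy, and uses them
to delete edges and to contract odd sets. A scaling read off from random walks
lets it pass over many orders of magnitude of the weights at once, and the
decrease of a logarithmic count of these walks bounds the number of rounds.

\medskip\noindent
\emph{Keywords:} weighted matching; optimal assignment; diagonal scaling;
strongly polynomial algorithm; blossoms; entropy.
\end{abstract}

\section{Introduction}

Weighted matching is a basic problem of combinatorial optimization. Its
bipartite case is the optimal assignment problem. The general case appears in
the choice of pivots for symmetric indefinite linear systems~\cite{DP} and in
undirected shortest path problems with negative lengths~\cite{Lawler}.

Edmonds~\cite{Edmonds} gave the first polynomial algorithm. It was implemented
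in time $O(n^3)$ by Gabow and by Lawler (see~\cite{Lawler}), in time
$O(mn\log n)$ by Galil, Micali and Gabow~\cite{GMG}, and in time
$O(mn+n^2\log n)$ by Gabow~\cite{Gabow}. The last bound equals that of Fredman
and Tarjan~\cite{FT} for assignment. For integer weights bounded by $W$, the
algorithms of Gabow and Tarjan~\cite{GT} and of Duan, Pettie and Su~\cite{DPS}
take time $\Ot(m\sqrt n\log W)$, where $\Ot$ hides powers of $\log n$. The
algebraic method of Cygan, Gabow and Sankowski~\cite{CGS} takes time
$\Ot(Wn^\omega)$. Almost linear bounds have been obtained for bipartite graphs
with small integer weights~\cite{CKL} and for unweighted general
graphs~\cite{OAI}. With real weights, the bound $O(mn)$ for directed shortest
paths was broken by Fineman~\cite{Fineman}, and reduced to $m^{1+o(1)}$ by
Hair, Li, Li and Zhang~\cite{HLLZ}. To our knowledge, Gabow's bound for
matching in general graphs has not been improved.

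We start from the approach of Sharify, Gaubert and Grigori~\cite{SGG} to the
assignment problem. They scale the Hadamard power $A^{(p)}=(e^{pw_{ij}})$ by
diagonal matrices, and delete the entries that become small as $p$ grows.
Faster ways of increasing $p$ were studied in~\cite{CCLPR,Chizat}. The
difficulty for an exact algorithm is that a given $p$ only resolves
differences of weight larger than about $1/p$. Real weights can involve as
many orders of magnitude as there are edges, so the whole graph cannot be
rescaled at each of them. We overcome this difficulty, for general graphs.

\begin{theorem}\label{th:main}
Let $G$ be a simple graph with $n$ vertices, $m$ edges and real edge weights,
which has a perfect matching. A Las Vegas algorithm finds a perfect matching
of maximal weight, with an optimal solution of Edmonds' dual program, in
expected time $mn^{7/8}\,2^{O(\sqrt{\log n})}$. Additions, subtractions,
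comparisons and halvings of real numbers have unit cost, and no other
operation on real numbers is used.
\end{theorem}

For dense graphs the bound is $n^{2.875+o(1)}$. If the weights are rational
and written over a common denominator, each operation lengthens the numbers by
$O(1)$ bits, so the algorithm is strongly polynomial in expectation. We record
some consequences, which follow by standard reductions.

\begin{corollary}
In the same model, the following can be found in expected time
$(m+n)n^{7/8+o(1)}$:
\begin{enumerate}
\item a matching of maximal weight, not necessarily perfect;
\item an involution $\sigma$ maximizing $\sum_i w_{i\sigma(i)}$, for a
symmetric matrix of order $n$ with $m$ entries different from $-\infty$;
\item a shortest path between two vertices of an undirected graph with real
lengths and no negative cycle.
\end{enumerate}
\end{corollary}

\begin{proof}
For 1 and 2, take two copies of the graph and join each vertex to its copy.
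In 1 these links have weight $0$. In 2 an edge $ij$ has weight $2w_{ij}$ and
the link at $i$ has weight $2w_{ii}$. For 3, replace each vertex other than
the two ends by two copies, joined by an edge of length $0$. A nonnegative
edge $uv$ joins all copies of $u$ to all copies of $v$. A negative edge $uv$
becomes two new vertices joined by an edge of length $0$; one is joined to the
copies of $u$ and the other to those of $v$, with half the length of $uv$. The
negative edges form a forest, so there are $O(n)$ vertices. Perfect matchings
represent a path between the two ends together with disjoint cycles of
nonnegative length.
\end{proof}

In Section~\ref{sec:pot}, we describe the vector that plays the role of the
limit scaling in a general graph. An approximation of it splits the problem
into smaller ones, in the spirit of~\cite{SGG} and of Tardos~\cite{Tardos}.
In Section~\ref{sec:jump}, we show that a scaling which is accurate at most
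vertices can be corrected quickly, however large its other errors are. In
Section~\ref{sec:walks}, we construct such scalings from random walks, and we
prove that their errors are paid for by the walks that the splitting destroys.
The algorithm is assembled in Section~\ref{sec:alg}.

\section{Optimal matchings and diagonal scaling}\label{sec:pot}

We assume that $n$ is large, and we put $d=\lceil m/n\rceil$. Let $\nu$ be the
least power of two with $\nu\ge7n$. Every auxiliary graph $\Gamma$ will have
fewer than $\nu$ vertices and $e(\Gamma)=O(m)$ edges. Parallel edges are
allowed. We write $\opt(\Gamma)$ for the maximal weight of a perfect matching.
Distances between vectors are taken in the sup norm.

\subsection{Background results}

Let $y$ be a real vector on the vertices, and let $z\ge0$ be a vector on the
odd sets of at least three vertices. The \emph{slack} of an edge $e=uv$ is
\[
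s(e)=y_u+y_v+\sum_{S\supseteq e}z_S-w_e ,
\]
and $e$ is \emph{tight} if $s(e)=0$. If $N$ is a matching and $N[S]$ is its
set of edges inside $S$, then
\begin{equation}\label{eq:dual}
w(N)=y(V(N))+\sum_S z_S\,|N[S]|-s(N),\qquad |N[S]|\le\lfloor|S|/2\rfloor .
\end{equation}
The set $S$ is \emph{full} if the last inequality is an equality.

A \emph{weak certificate} is a triple $(M,y,z)$ in which all slacks are
nonnegative, the matching $M$ is tight, and every $S$ with $z_S>0$ is full.
The vertices missed by $M$ are its \emph{holes}. A \emph{certificate} also has
a laminar family of full odd sets, the \emph{blossoms}, containing the support
of $z$. The children of a blossom (its maximal sub-blossoms and its other
vertices) are joined by an odd cycle of tight edges, which contains the edges
of $M$ between them. A certificate without holes is \emph{perfect}; its
matching is optimal by~\eqref{eq:dual}. The \emph{nodes} of a certificate are
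its maximal blossoms and the vertices outside all blossoms.

A graph $K$ is \emph{factor-critical} if $K-v$ has a perfect matching for
every $v$. The cycle edges inside a blossom form such a graph, so a hole can
be moved to any vertex of its node. To \emph{dissolve} a maximal blossom $S$
that no edge of $M$ leaves, we add $z_S/2$ to $y$ on $S$ and discard $S$. The
result is a certificate.

\begin{theorem}[\cite{Edmonds,GMG}]\label{th:search}
Given a certificate and a hole, Edmonds' search grows an alternating tree of
nodes from that hole, while maintaining a certificate. Nodes enter the tree in
matched pairs, one inner and one outer. The values of $y$ and the blossoms
change only in the tree, and $y$ decreases only at outer vertices. The hole
can be moved to any outer vertex. The search ends in one of two ways.
\begin{enumerate}
\item It reaches the node of another hole, and both holes are removed by an
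augmentation.
\item It is exhausted. The inner nodes are then single vertices, forming a
set $I$, and the $|I|+1$ outer nodes are components of $\Gamma-I$. This is
impossible if $\Gamma$ has a perfect matching.
\end{enumerate}
The search takes time $\Ot(1)$ per edge incident to a node that it reaches.
\end{theorem}

We may prescribe \emph{floors} $f_v\le y_v$ at some vertices. The search then
also stops as soon as an outer vertex has $y_v=f_v$, and the hole is moved
there. This is the usual treatment of the constraint $y\ge0$ for non-perfect
matchings, and the time bound is unchanged. A new vertex can always be added
as a hole, with a large value of $y$. In particular, a perfect certificate can
be computed \emph{directly}, by searches, in time $\Ot(|V(\Gamma)|\,e(\Gamma))$.

\begin{theorem}[\cite{MV,GT,DPS}]\label{th:int}
A matching of maximal cardinality can be found in time $\Ot(e(\Gamma)\sqrt n)$.
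If $\Gamma$ has a perfect matching and integer weights of absolute value
$n^{O(1)}$, one can find in the same time a perfect certificate for weights
within $O(1)$ of the given ones.
\end{theorem}

The second statement restates the relaxed complementary slackness conditions
with which the scaling algorithms terminate.

\subsection{The potential of a factor-critical graph}

A \emph{potential} of a factor-critical graph $K$ is a vector $y^*$ such that
$y^*_v+\opt(K-v)$ does not depend on $v$. It is unique up to an additive
constant.

\begin{lemma}\label{lem:exhaust}
Run a search from the only hole of a certificate of a graph $K$. At the end,
$y_v+\opt(K-v)$ has the same value for all $v$ such that $K-v$ has a perfect
matching. If $K$ is factor-critical, then $V(K)$ is a single node.
\end{lemma}

\begin{proof}
The search is exhausted. A perfect matching of $K-v$ can only exist if $v$ is
outer, since $K-I$ has $|I|+1$ odd outer components. Moving the hole to $v$
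and using~\eqref{eq:dual}, we get
$\opt(K-v)=y(V(K))-y_v+\sum_S z_S\lfloor|S|/2\rfloor$. If $K$ is
factor-critical, all vertices are outer, so $I$ is empty.
\end{proof}

A certificate in which $V=V(K)$ is a blossom will be called \emph{critical}.
In such a certificate we allow $z_V$ to have either sign, so that a constant
can be added to $y$. The vector $y$ of a critical certificate is a potential,
by the computation above.

For any vector $y$, put $h_y(e)=w_e-y_u-y_v$ for $e=uv$. The numbers
$e^{ph_y(e)}$ are the entries of a symmetric diagonal scaling of $A^{(p)}$.
For $u\ne v$, let $\zeta_y(u,v)$ be the maximum, over the paths from $u$ to
$v$, of the least value of $h_y$ on the path. Define
$s_y(e)=\zeta_y(u,v)-h_y(e)\ge0$, $z_y(V)=\min\zeta_y$, and
\[
z_y(S)=\Bigl(\min_{u,v\in S,\ u\neq v}\zeta_y(u,v)
-\max_{u\in S,\ v\notin S}\zeta_y(u,v)\Bigr)^+\qquad(2\le|S|<|V|).
\]
We call $V$ and the sets with $z_y(S)>0$ the \emph{clusters} of $y$. They are
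the nontrivial components of the graphs $\{e:h_y(e)\ge t\}$, $t\in\mathbb R$.
They form a laminar family, and $\zeta_y(u,v)=\sum_{S\ni u,v}z_y(S)$. All
these data are obtained from a maximum spanning tree in time $\Ot(e(K))$. The
definitions give
\begin{equation}\label{eq:lip}
\|y-y'\|\le\delta\quad\Longrightarrow\quad
\|s_y-s_{y'}\|\le4\delta,\quad\|z_y-z_{y'}\|\le4\delta .
\end{equation}

The next result is essentially that of Cygan, Gabow and Sankowski~\cite{CGS}.

\begin{proposition}\label{prop:struct}
Let $y^*$ be a potential of a factor-critical graph $K$ with at least three
vertices. There is a critical certificate $\mathcal C^*$ with dual variables
$y^*$ and $z^*=z_{y^*}$, and with slacks $s^*=s_{y^*}$. Such a certificate can
be computed from $y^*$ in time $\Ot(e(K)\sqrt n)$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:exhaust} gives a critical certificate, and after a shift its
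vertex variables are $y^*$. Put $Z(u,v)=\sum_{S\ni u,v}z_S$. Every edge $uv$
satisfies $h_{y^*}\le Z(u,v)$, with equality on cycle edges. Let $S$ be the
smallest blossom containing two given vertices $u,v$. The cycle edges inside
$S$ connect $u$ to $v$ and have $h_{y^*}\ge Z(u,v)$. Every path from $u$ to
$v$ leaves the child of $S$ containing $u$, by an edge with
$h_{y^*}\le Z(u,v)$. Hence $\zeta_{y^*}=Z$, which proves the first claim.

For each cluster $S$, take the tight edges inside $S$ and contract the maximal
clusters strictly contained in $S$. The resulting graph is factor-critical,
because of the cycles of $\mathcal C^*$. A matching of maximal cardinality and
one search with zero weights give it a structure of nested odd cycles. These
graphs are edge-disjoint, and together their cycles form the certificate.
\end{proof}

If a graph $C$ has a perfect matching, let $C^+$ be obtained by adding an
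\emph{apex}, joined to every vertex by an edge of weight $0$. Then $C^+$ is
factor-critical. A critical certificate of $C^+$ gives a perfect certificate
of $C$: move the hole to the apex, dissolve the blossoms containing it, and
remove it.

\subsection{Use of an approximate potential}

Throughout this subsection, $K$ is factor-critical, and we are given
$\delta>0$ and a vector $y$ within $\delta$ of a potential $y^*$. Halving
$\delta$ is the analogue of doubling the deformation parameter $p$.

\begin{lemma}\label{lem:refine}
A vector within $\delta/2$ of a potential can be found in time
$\Ot(e(K)\sqrt n)$.
\end{lemma}

\begin{proof}
Consider the weights
\[
\hat w_e=\sum_{e\subseteq S\ne V}\min(z_y(S),4\delta)-\min(s_y(e),4\delta).
\]
They satisfy $|\hat w_e|\le4\nu\delta$ and
\[
\hat w_e=w_e-y_u-y_v-z_y(V)-\sum_{e\subseteq S\ne V}(z_y(S)-4\delta)^+
+(s_y(e)-4\delta)^+ .
\]
By~\eqref{eq:lip}, $z^*_S\ge(z_y(S)-4\delta)^+$ for $S\neq V$, and
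$s^*(e)\ge(s_y(e)-4\delta)^+$. Subtracting $y$, $z_y(V)$ and the numbers
$(z_y(S)-4\delta)^+$ from the variables of $\mathcal C^*$ therefore gives a
critical certificate for $\hat w$. So $y^*-y$ is a potential for $\hat w$.

Round $\hat w$ to multiples of $\delta/(c\nu)$, where $c$ is a large constant
power of two. This takes $O(\log n)$ operations per edge, by binary search.
Theorem~\ref{th:int}, applied to $K$ minus a vertex, and
Lemma~\ref{lem:exhaust} give a potential $\hat y$ for weights within
$\delta/\nu$ of $\hat w$. A matching has at most $\nu/2$ edges, so $\hat y$ is
within $\delta/2$ of a potential for $\hat w$. We return $y+\hat y$.
\end{proof}

We now define the \emph{reduction} of $K$ at accuracy $\delta$. Delete the
edges with $s_y(e)>4\delta$. \emph{Mark} $V$ and the sets with
$z_y(S)>4\delta$. For a marked set $S$, the \emph{piece} $K_S$ consists of the
remaining edges inside $S$, with the maximal marked proper subsets of $S$
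contracted and the loops discarded. The pieces are edge-disjoint.

\begin{proposition}\label{prop:reduce}
The marked sets are blossoms of $\mathcal C^*$, and the pieces are
factor-critical. Every edge with $s^*(e)>8\delta$ is deleted, and every set
with $z^*_S>8\delta$ is marked. An exact potential of $K$ can be obtained by
computing one potential of each piece, for suitable weights, with $\Ot(e(K))$
additional operations.
\end{proposition}

\begin{proof}
By~\eqref{eq:lip}, a marked proper set has $z^*_S>0$ and a deleted edge has
$s^*(e)>0$. So all cycle edges of $\mathcal C^*$ remain. This proves the first
sentence, and the second also follows from~\eqref{eq:lip}.

We treat the marked sets from the smallest to the largest, and compute for
each a vector $y^S=y^*|_S+c_S$, with an unknown constant $c_S$. For a single
vertex we take the vector $0$, which is of this form. If $e=uv$ joins the
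vertices $P\ni u$ and $Q\ni v$ of $K_S$, give it the weight
$w_e-y^P_u-y^Q_v$. Restrict $\mathcal C^*$ to $S$, contract it, and give $S$
the variable $\sum_{S'\supseteq S}z^*_{S'}$. With the vertex variables $-c_P$,
the slacks are still $s^*$, so this is a critical certificate of $K_S$. Any
potential $\pi$ of $K_S$ thus satisfies $\pi_P=-c_P+\text{constant}$, and we
can put $y^S_u=y^P_u+\pi_P$. Additions of a constant to a member of a fixed
laminar family, and queries of one entry, take time $O(\log n)$ each.
\end{proof}

\section{Correction of a partly accurate scaling}\label{sec:jump}

In this section, $H$ is a graph with a perfect matching and with degrees at
most $d+2$. We put $k=\lceil n^{3/4}\rceil$.

\begin{definition}
A vector $g$ on $V(H)$ is \emph{$(t,b)$-accurate} if there are a weak
certificate $(M^\circ,y^\circ,z^\circ)$ with at most $\sqrt n/2$ holes, and a
set $D$ of at most $b$ vertices, such that
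\[
|g_v-y^\circ_v|\le t\quad\text{and}\quad\sum_{S\ni v}z^\circ_S\le t
\qquad\text{for all }v\notin D .
\]
\end{definition}

The algorithm knows neither the weak certificate nor $D$. It first finds an
order of magnitude at which $g$ stops being useful.

\begin{lemma}\label{lem:theta}
Given $g$, one can find in time $\Ot(m\sqrt n)$ a number $\theta(g)\ge0$ and a
certificate for weights within $\theta(g)$ of $w$, with the following
properties. The certificate has no blossom and at most $k$ holes, and $y=g$
outside the holes. The vector $g$ is not $(t,k/12)$-accurate for any
$t<\theta(g)/3$.
\end{lemma}

\begin{proof}
Put $r(e)=g_u+g_v-w_e$. For $\theta\ge0$, let $X$ be the vertex set of an
inclusion-wise maximal matching among the edges with $r(e)<-\theta$. Let $M$
be a matching of maximal cardinality among the edges of $H-X$ with
$|r(e)|\le\theta$. Let $f(\theta)$ be the number of vertices of $H$ missed by
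$M$. We have $f(\max|r|)=0$. Binary search in the sorted set
$\{0\}\cup\{|r(e)|\}$ gives $\theta=\theta(g)$ with $f(\theta)\le k$, such
that either $\theta=0$ or its predecessor $\theta'$ has $f(\theta')>k$.
Replace $w_e$ by $g_u+g_v$ when $|r(e)|\le\theta$, and take $y=g$ outside $X$
and $y$ large on $X$. This is the certificate.

Suppose that $g$ is $(t,b)$-accurate with $3t<\theta$. An edge of $H-D$ has
$r(e)\ge-3t$, hence $r(e)\ge-\theta'$. If it belongs to $M^\circ$, it has
$|r(e)|\le\theta'$. At the value $\theta'$ we therefore have $|X|\le2b$, and
the edges of $M^\circ$ avoiding $D\cup X$ show that
$k<f(\theta')\le\sqrt n/2+6b$. So $b>k/12$.
\end{proof}

Removing $k$ holes by ordinary searches would cost $\Ot(km)$. We stop the
searches at random vertices instead. A similar device is used for local
connectivity problems in~\cite{FNSYY}, following~\cite{CHILP}.

\begin{theorem}\label{th:jump}
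Given $g$ and $t>0$ with $t\ge\theta(g)$, a randomized procedure returns a
perfect certificate of $H$ for weights within $t\nu^{O(\sqrt{\log n})}$ of
$w$. If $g$ is $(t,b)$-accurate, its expected time is
\[
\bigl(m\sqrt n+dk(k+b)\bigr)\,2^{O(\sqrt{\log n})}.
\]
\end{theorem}

\begin{proof}
Put $\kappa=2^{\lceil\sqrt{\log_2 n}\rceil}$, $\rho_j=\kappa^{-j}$ and
$t_j=\nu^{3j}t$. We start from the certificate of Lemma~\ref{lem:theta}.
Before phase $j=1,2,\dots$, we have a certificate with $h_{j-1}\le k$ holes,
for weights $\tilde w$ within $t_{j-1}$ of $w$. If $h_{j-1}\le\sqrt n$ or
$\kappa^j>n$, we finish by ordinary searches. Otherwise we perform two steps.

\emph{Local step.} Call $v$ \emph{fresh} if it lies in no blossom and
$y_v=g_v$. Put each fresh vertex in a set $A_j$ independently with probability
$\rho_j$, and give each $v\in A_j$ the floor $g_v$. Search from every hole that
is not at a floor. A hole at a floor is unchanged by later searches, unless an
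augmentation removes it. So after at most $h_{j-1}$ searches, every hole $v$
belongs to $A_j$ and has $y_v=g_v$.

\emph{Global step.} Put $\tau=2\nu t_{j-1}$. While some maximal blossom $S$
has $z_S\le\tau$, discard it and subtract $z_S$ from the weights inside it.
This changes no slack. Then find a matching of maximal cardinality between the
nodes, using the edges of slack at most $\tau$. Raise the weights of its edges
to make them tight, and extend it inside the blossoms. We obtain a certificate
with $h_j\le h_{j-1}$ holes, for weights within
$t_{j-1}+\nu\tau\le t_j$ of $w$.

\emph{Number of holes.} We claim that
\begin{equation}\label{eq:holes}
h_j\le\sqrt n/2+2|D\cap A_j| .
\end{equation}
Let $(M,y,z)$ be the certificate after the local step. Consider the paths of
$M\triangle M^\circ$ whose two ends are holes of $M$ outside $D$, and let $P$
be the set of these ends. Exchanging edges along these paths turns $M$ into
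$N$ and $M^\circ$ into $N^\circ$. A hole of $M$ outside $P$ is a hole of
$M^\circ$, or is joined to one by a path, or ends a path with an end in
$D\cap A_j$. So the right side of~\eqref{eq:holes} bounds the number of
vertices missed by $N$. Since $V(N^\circ)=V(M^\circ)\setminus P$,
formula~\eqref{eq:dual} for the weak certificate gives
\[
w(N)-w(M)=w(M^\circ)-w(N^\circ)\ge y^\circ(P).
\]
The same formula for $(M,y,z)$ then gives
\begin{align*}
s(N)+\sum_Sz_S\bigl(\lfloor|S|/2\rfloor-|N[S]|\bigr)
&=y(P)-\tilde w(N)+\tilde w(M)\\
&\le g(P)-y^\circ(P)+\nu t_{j-1}\le\tau .
\end{align*}
All terms on the left are nonnegative. Hence every edge of $N$ has slack at
most $\tau$, and every blossom with $z_S>\tau$ is full for $N$. Thus $N$
induces one of the matchings considered in the global step. This
proves~\eqref{eq:holes}.

\emph{Running time.} Let $T_j$ consist of the holes, the non-fresh vertices
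and their mates at the start of phase $j$, together with the vertices that
enter a tree during that phase. Let $T_0$ be the set of initial holes. The
non-fresh vertices after phase $j$ lie in $T_j$, so
\[
|T_j|\le2|T_{j-1}|+k+2Y_j ,
\]
where $Y_j$ counts the matched pairs of fresh vertices that enter a tree. When
such a pair first enters, its outer vertex has not yet been examined in this
phase. With probability $\rho_j$ it belongs to $A_j$, and the search stops.
Given the earlier phases, the expectation of $Y_j$ is therefore at most
$h_{j-1}/\rho_j$. This gives $\E Y_1\le\kappa k$. If $j\ge2$ and
$h_{j-1}>\sqrt n$, then $h_{j-1}\le4|D\cap A_{j-1}|$ by~\eqref{eq:holes}, so
\[
\E Y_j\le4b\rho_{j-1}/\rho_j=4\kappa b .
\]
Hence $\E|T_j|=O(2^j\kappa(k+b))$. There are $O(\sqrt{\log n})$ phases. Each
has at most $k$ searches, of cost $\Ot(d|T_j|)$ each, and its other operations
cost $\Ot(m\sqrt n)$. If we finish because $\kappa^j>n$, then
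$\E|D\cap A_{j-1}|\le\nu\rho_{j-1}=O(\kappa)$. So the expected number of final
searches is $O(\sqrt n)$.
\end{proof}

\section{Scalings obtained from random walks}\label{sec:walks}

Give each vertex of $G$ the \emph{mass} $\mu(v)=\lceil\deg(v)/d\rceil$. The
total mass is at most $3n$. Masses are added under contraction, so that
$\deg(v)\le d\mu(v)$ always holds. An apex has infinite mass. A set is
\emph{wide} if its mass exceeds $n^{7/8}$, and \emph{narrow} otherwise.

Put $\lambda(v)=2\mu(v)-1$. The \emph{length} of a walk is the sum of
$\lambda$ over its visits to vertices, and its \emph{parity} is that of its
number of edges. Walks using different parallel edges are distinct. Let
$L=\lceil c\,n^{1/8}\log n\rceil$, for a large constant $c$.

In this section, $C$ is obtained from $G$ by deletions and contractions, and
carries arbitrary real weights. We assume that it is \emph{compact}: it has a
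perfect matching, its vertices have mass at most $n^{1/8}$, and any two
vertices are joined by a walk of length at most $L$.

\subsection{Definition of the random scaling}

To bound the degrees, we form a graph $H$ from $C$. Each vertex $v$ becomes a
path with $\lambda(v)$ vertices and edges of weight $0$. The $\mu(v)$ vertices
in odd positions are the \emph{copies} of $v$, and the others are its
\emph{connectors}. The edges at $v$ are shared among its copies, at most $d$
for each. A perfect matching of $H$ matches exactly one copy of each vertex
outside its path, and any copy can be chosen.

\begin{lemma}\label{lem:back}
From a perfect certificate of $H$ for weights within $\epsilon$ of $w$, one
search gives a vector within $\nu\epsilon$ of a potential of $C^+$.
\end{lemma}

\begin{proof}
Form $H'$ by adding a vertex joined with weight $0$ to the first copy $v_1$ of
each $v$. Then $\opt(H'-v_1)=\opt(C^+-v)$. Apply Lemma~\ref{lem:exhaust} to
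$H'$.
\end{proof}

For vertices $r,v$ of $C$, define the partition functions
\[
Z(r,v)=\sum_W2^{L-\operatorname{length}(W)},\qquad
Z'(r)=\sum_{W'}2^{2L-\operatorname{length}(W')} .
\]
Here $W$ ranges over the walks from $r$ to $v$ of length at most $L$, and $W'$
over the odd closed walks at $r$ of length at most $2L$. We have
$Z(r,v)\ge1$. If $C$ is not bipartite, then $Z'(r)\ge1$ as well: choose a walk
from $r$ to each vertex, and take an edge whose ends have walks of the same
parity.

Choose a root $r$ with probability $\mu(r)/\mu(C)$. Choose a walk $W_v$ from
$r$ to each $v$, and an odd closed walk $W'$ at $r$ if $C$ is not bipartite.
Each walk is drawn with probability proportional to its term above. Put
\[
\gamma=\tfrac12(w_{e_1}-w_{e_2}+\dots+w_{e_q})\quad\text{if }W'=(e_1,\dots,e_q),
\]
and $\gamma=0$ if $C$ is bipartite. For $W_v=(e_1,\dots,e_q)$, put
\[
g_v=w_{e_q}-w_{e_{q-1}}+\dots+(-1)^{q-1}w_{e_1}+(-1)^q\gamma .
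\]
Extend $g$ to $H$ by the value $g_v$ on the copies of $v$ and $-g_v$ on its
connectors. Dynamic programming over the last vertex, the length and the
parity computes the partition functions for the chosen root. It uses $O(mL)$
operations on integers of $O(L\log n)$ bits, and the walks are then sampled
backwards. So $g$ is obtained in time $\Ot(mL^2)=\Ot(m\sqrt n)$.

\subsection{Accuracy}

Fix the certificate $\mathcal C^*$ of $C^+$ given by
Proposition~\ref{prop:struct}. It does not depend on the walks. The
\emph{level} of a vertex of $C$ is the largest $z^*_S$ over the narrow
blossoms containing it, or $0$ if there is none. The level of an edge $e$ is
the maximum of $s^*(e)$ and of $z^*_S$ over the wide blossoms containing
exactly one end of $e$.

Let $t>0$. A walk is \emph{$t$-high} if it has a vertex or an edge of level at
least $t$. Let $D(t)$ be the set of $v$ such that $W_v$ or $W'$ is $t$-high,
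and put
\[
F(t)=\E\,\mu(D(t)).
\]

\begin{lemma}\label{lem:acc}
For every $t>0$, the vector $g$ is $(\nu^3t,\,2\mu(D(t)))$-accurate on $H$.
\end{lemma}

\begin{proof}
We remove the wide blossoms from $\mathcal C^*$; compare the liquidation of
large blossoms in~\cite{DPS}. First move the hole to the apex, dissolve the
blossoms containing it, and remove it. Then, for each remaining minimal wide
blossom $S$, unmatch the edge leaving its node, if there is one. Move the hole
of that node into $S$, and dissolve $S$ and the blossoms containing it, from
the outside in. Each $S$ creates at most two holes, and these sets are
disjoint. We obtain a certificate $(M^\circ,y^\circ,z^\circ)$ of $C$ with at
most $6n^{1/8}\le\sqrt n/2$ holes, whose blossoms are the narrow ones. For
$e=uv$,
\[
y^\circ_u+y^\circ_v-w_e=s^*(e)
+\frac12\sum_{\substack{S\text{ wide}\\|S\cap e|=1}}z^*_S
-\sum_{\substack{S\text{ narrow}\\S\supseteq e}}z^*_S .
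\]
On a walk that is not $t$-high, this is at most $\nu t$ in absolute value. If
$C$ is bipartite, no blossom remains, and we shift $y^\circ$ by opposite
constants on the two sides so that $y^\circ_r=0$. Taking alternating sums
along $W'$ and $W_v$, we get $|g_v-y^\circ_v|\le2L\nu t$ for $v\notin D(t)$.
For these $v$ we also have $Z_v:=\sum_{S\ni v}z^\circ_S\le\nu t$.

We extend the certificate to $H$. Replace each blossom by the union of the
paths of its vertices. Give the copies of $v$ the value $y^\circ_v$, and its
connectors the value $-y^\circ_v-Z_v$. The path edges are tight and the other
slacks are unchanged. Completing $M^\circ$ along the paths gives a weak
certificate with the same number of holes. The paths of $D(t)$ have at most
$2\mu(D(t))$ vertices, and $(2L+1)\nu\le\nu^3$.
\end{proof}

\subsection{Decrease of the entropy}

We measure the number of walks in $C$ by the entropy-like quantity
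\[
\Psi(C)=\sum_{r,v}\mu(r)\mu(v)\bigl[\log(1+Z(r,v))+\log(1+Z'(r))\bigr].
\]
There are at most $n^{O(L)}$ walks of length at most $2L$, so
\begin{equation}\label{eq:psi}
0\le\Psi(C)\le O(\mu(C)^2L\log n).
\end{equation}
Entropy is used in a related way for decremental matching in~\cite{JJST}. Here
we must also handle contractions, which could create short walks. The choice
of $\lambda$ prevents this.

\begin{lemma}\label{lem:entropy}
Reduce $C^+$ at an accuracy $\delta<t/8$, and remove the wide vertices from
the pieces of the wide marked sets. Let $C_1,\dots,C_q$ be vertex-disjoint
subgraphs of the resulting graphs. Their vertices are disjoint subsets of
$V(C)$, and
\[
\Psi(C)-\sum_i\Psi(C_i)\ge\tfrac14\,\mu(C)F(t).
\]
\end{lemma}

\begin{proof}
If $S\subsetneq S'$ are wide marked sets, then $S$ lies in a wide vertex of
the piece of $S'$. This gives the first claim.

A contracted vertex $S$ of $C_i$ is a blossom without the apex, so $C[S]$ is
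factor-critical. Any two vertices $a,b\in S$ are joined by an even simple path
in $C[S]$, found in the symmetric difference of perfect matchings of $S-a$ and
$S-b$. Since $|S|\ge3$, its length is at most
\[
\sum_{v\in S}\lambda(v)=2\mu(S)-|S|\le\lambda(S)-2 .
\]

Suppose that $r,v\in V(C)$ lie in the vertices $\bar r,\bar v$ of the same
$C_i$. Lift each walk from $\bar r$ to $\bar v$ to a walk from $r$ to $v$, by
inserting a fixed even path at each visit to a contracted vertex. This map is
injective, preserves parity and does not increase length. If the walk visits a
contracted vertex, its length drops by at least $2$.

If it visits no contracted vertex, its lift is not $t$-high. Indeed, by
Proposition~\ref{prop:reduce}, a vertex of level at least $t$ lies in a marked
narrow set. An edge of level at least $t$ has been deleted, or is incident to
a wide vertex of its piece.

Let $p_{rv}$ be the probability that $W_v$ is $t$-high, given the root $r$. We
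have shown that
\[
Z_{C_i}(\bar r,\bar v)\le\bigl(1-p_{rv}+\tfrac14p_{rv}\bigr)Z(r,v).
\]
If $r$ and $v$ do not lie in the same $C_i$, the same holds with $0$ on the
left. Since $Z(r,v)\ge1$, the term $\log(1+Z(r,v))$ decreases by at least
$\frac34p_{rv}Z(r,v)/(1+Z(r,v))\ge p_{rv}/4$. Likewise, $\log(1+Z'(r))$
decreases by at least $p'_r/4$, where $p'_r$ is the probability that $W'$ is
$t$-high, and $p'_r=0$ if $C$ is bipartite. Masses are additive, so $\Psi$
decreases by at least
\[
\tfrac14\sum_{r,v}\mu(r)\mu(v)(p_{rv}+p'_r)\ge\tfrac14\,\mu(C)F(t).\qedhere
\]
\end{proof}

\section{The matching algorithm}\label{sec:alg}

\subsection{Preprocessing into compact graphs}

Call a vertex \emph{heavy} if its mass exceeds $n^{1/8}$. We obtain compact
graphs by ball growing~\cite{Awerbuch}.

\begin{lemma}\label{lem:balls}
Let $\Gamma$ have a perfect matching $M$ and no heavy vertex. In time
$\Ot(e(\Gamma)\sqrt n)$, one can remove pairs of $M$ so that every remaining
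component is compact. The number of removed pairs is at most
$n^{-1/8}(\mu(\Gamma)-\mu_0)$. Here $\mu_0$ is the mass of the largest
remaining component if it exceeds $\mu(\Gamma)/2$, and $\mu_0=0$ otherwise.
\end{lemma}

\begin{proof}
Treat each pair of $M$ as a unit, of mass at most $2n^{1/8}$. Let $U$ be the
total mass of the units not yet treated, and choose one of them as a centre.
For each such unit $P$, let $a(P)$ be the least mass of a path of untreated
units from the centre to $P$, both ends included. For an integer $x\ge1$, call
$P$ \emph{inside} if $a(P)\le x$, \emph{outside} if $a(P)-\mu(P)>x$, and a
\emph{boundary} unit otherwise. No edge joins the inside to the outside.

Let $\beta(x)$ be the number of boundary units. Let $B(x)$ be the total length
of the intervals $(a(P)-\mu(P),a(P)]\cap(0,x]$. Then $B(1)=1$ and
$B(x+1)-B(x)=\beta(x)$. Choose the first $x$ with
\[
\beta(x)\le\tfrac14n^{-1/8}\min\bigl(B(x),\,U-B(x)\bigr).
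\]
Before this value, $B$ first grows geometrically, and then $U-B$ decreases
geometrically. Hence $x=O(n^{1/8}\log n)$. The boundary has mass at most
$2n^{1/8}\beta(x)$. So the inside has mass at least $B(x)/2$, and the outside
at least $(U-B(x))/2$. Thus $\beta(x)$ is at most $n^{-1/8}/2$ times the
smaller of these two masses.

Remove the boundary, make the inside a component, and continue with the
outside. Two inside vertices are joined, through the centre, by a walk of
length at most $4x\le L$. Charge each boundary to its inside, except for a
component of mass greater than $\mu(\Gamma)/2$, whose boundary is charged to
its outside. This gives the bound on the removed pairs. Dijkstra's algorithm
grows each ball by scanning only the edges at its inside and boundary units,
with $O(L)$ further steps.
\end{proof}

\subsection{Description of the algorithm}

The algorithm is $\textsc{Match}(G)$. Both procedures below return a perfect
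certificate for the exact weights of their argument.

\medskip\noindent\textbf{Procedure} $\textsc{Match}(\Gamma)$.
\begin{enumerate}
\item Find a perfect matching. Remove the heavy vertices and their mates, and
apply Lemma~\ref{lem:balls} to the rest.
\item Solve each narrow component directly. Call $\textsc{Round}(C)$ for each
wide component $C$.
\item Take the union of the certificates. Put the removed vertices back as
holes, and eliminate these holes by searches.
\end{enumerate}

\noindent\textbf{Procedure} $\textsc{Round}(C)$.
\begin{enumerate}
\item Form $H$. Draw $J$ independent random scalings $g^1,\dots,g^J$, where
$J=\Theta(\log n)$ is odd. Let $\theta$ be the median of the numbers
$\theta(g^i)$.
\item If $\theta=0$, take a certificate of Lemma~\ref{lem:theta} with
$\theta(g^i)=0$ and complete it by searches. Lemma~\ref{lem:back} gives an
exact potential of $C^+$. Go to step 6.
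\item Run the procedure of Theorem~\ref{th:jump}, with $t=\theta$, for all
$g^i$ with $\theta(g^i)\le\theta$. Interleave these runs, and keep the first
result.
\item Apply Lemma~\ref{lem:back}. Apply Lemma~\ref{lem:refine} $O(\log^2n)$
times, to reach the accuracy $\delta=\theta/(16\nu^4)$. Reduce $K=C^+$ at this
accuracy.
\item Compute an exact potential of $K$ by Proposition~\ref{prop:reduce}. To
get a potential of a piece $K_S$, choose a vertex $v$ of it, namely the one
containing the apex if there is one. Solve $K_S-v$ directly if $S$ is narrow,
and by $\textsc{Match}$ if $S$ is wide. Then apply Lemma~\ref{lem:exhaust}.
\item Convert the potential into a perfect certificate of $C$, by
Proposition~\ref{prop:struct}.
\end{enumerate}

\subsection{Proof of Theorem~\ref{th:main}}

The accuracy claimed at each step holds for all random choices. Hence any
answer is correct, and it remains to bound the time.

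\emph{One round.} Let $D_i(t)$ be the set $D(t)$ of the scaling $g^i$. Call a
round \emph{regular} if, for every $t>0$, more than half of the indices $i$
satisfy $\mu(D_i(t))\le4F(t)$. There are $O(m)$ distinct levels. By the
inequalities of Markov and Chernoff, a round is regular with probability at
least $1-n^{-3}$, whatever happened before it.

Consider a regular round with $\theta>0$, and put $t=\theta/\nu^4$ and
$F_C=F(t)$. Regularity applies to this $t$, although $t$ depends on the
samples. By Lemma~\ref{lem:acc}, more than half of the scalings are
$(\theta/\nu,8F_C)$-accurate. One of them has $\theta(g^i)\ge\theta$, so
Lemma~\ref{lem:theta} gives
\begin{equation}\label{eq:progress}
F_C\ge k/96 .
\end{equation}
One of them has $\theta(g^i)\le\theta$, and is used in step 3. By
Theorem~\ref{th:jump}, the expected cost of the round is
\begin{equation}\label{eq:round}
\bigl(m\sqrt n+dkF_C\bigr)\,2^{O(\sqrt{\log n})}.
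\end{equation}
This includes step 1 of the calls to $\textsc{Match}$ made by the round, since
the pieces are edge-disjoint. It excludes later rounds, direct solutions, and
step 3 of $\textsc{Match}$.

\emph{All rounds.} We follow the run up to the first round that is not
regular. The rounds form a forest. Wide vertices of pieces are heavy, so they
are removed before the next rounds begin. Lemma~\ref{lem:entropy} therefore
applies to each round and its children.

Fix $j$, and consider the rounds with $2^{j-1}<\mu(C)\le2^j$. The topmost of
them involve disjoint sets of vertices of $G$. By~\eqref{eq:psi}, their values
of $\Psi$ add up to $O(2^jnL\log n)$. Summing the inequality of
Lemma~\ref{lem:entropy} over the rounds of this class, and then over $j$, we
obtain
\[
\sum_CF_C=O(nL\log^2n)=\Ot(n^{9/8}).
\]
By~\eqref{eq:progress}, there are $\Ot(n^{3/8})$ rounds with $\theta>0$. Since
$d=O(m/n)$, the bounds~\eqref{eq:round} add up to
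\[
\bigl(m\,n^{1/2}n^{3/8}+(m/n)\,n^{3/4}n^{9/8}\bigr)\,2^{O(\sqrt{\log n})}
=mn^{7/8}\,2^{O(\sqrt{\log n})}.
\]
A round with $\theta=0$ has no child. Such rounds involve disjoint wide sets,
so there are at most $3n^{1/8}$ of them. Each costs $\Ot(km)$, for a total of
$\Ot(mn^{7/8})$.

\emph{Direct solutions.} They concern graphs with at most $n^{7/8}$ vertices
and no apex edge. Each edge of $G$ belongs to at most one of them. Their total
cost is $\Ot(mn^{7/8})$.

\emph{Searches in step 3 of $\textsc{Match}$.} There is one search for each
removed pair, and the pairs are of three kinds.
\begin{enumerate}
\item Pairs containing a wide vertex of a piece. A piece has $O(n^{1/8})$ wide
vertices, and each search stays in that piece. The cost is $\Ot(mn^{1/8})$ per
round, which is absorbed in~\eqref{eq:round}.
\item Other pairs containing a heavy vertex. The vertices of $G$ represented
by such a pair take part in no later call to $\textsc{Match}$. So there are at
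most $3n^{7/8}$ such pairs in the whole run.
\item Pairs removed by Lemma~\ref{lem:balls}. Charge them, at the rate
$n^{-1/8}$, to the mass $\mu(\Gamma)-\mu_0$. By the first claim of
Lemma~\ref{lem:entropy}, the applications of Lemma~\ref{lem:balls} involving a
given vertex of $G$ form a chain. Each time this vertex is charged, it is
removed, or the mass of the graph containing it is at least halved. So there
are $O(n^{7/8}\log n)$ such pairs.
\end{enumerate}
A search costs $\Ot(m)$, so the last two kinds cost $\Ot(mn^{7/8})$.

There are fewer than $n$ rounds before the first irregular one, so all rounds
are regular with probability at least $1-n^{-2}$. By Markov's inequality, the
run ends within $mn^{7/8}2^{c\sqrt{\log n}}$ steps with probability at least
$1/2$, for a suitable constant $c$. Restarting whenever this limit is reached
gives the stated expected time. \qed

\section{Conclusion}

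We showed that scaling and deleting entries, combined with the contraction of
odd sets, solves the optimal matching problem exactly in expected time
$mn^{7/8+o(1)}$, for all real weights. The reduction calls an algorithm for
small integer weights only $n^{3/8+o(1)}$ times in expectation, whatever the
number of orders of magnitude in the data.

The result is theoretical, and we have not implemented the algorithm.
Randomness is used to choose the walks and to stop the searches. We do not know
whether it can be avoided, nor whether the bound $\Ot(m\sqrt n)$ for small
integer weights can be reached with real weights in general graphs.

\end{document}
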